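# FULL CONVERGENCE OF APPROXIMATE AND INCREMENTAL SUBGRADIENT METHODS WITH STEPSIZES OF OPTIMAL ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual conditions for convergence of subgradient iterates exclude the stepsizes that give optimal efficiency. We show that in finite dimensions the second-order term responsible for this conflict is asymptotically cancelled. Consequently, approximate and incremental subgradient methods with stepsizes of order $k^{-1/2}$, errors $o(k^{-1/2})$, and a pull of order $1/k$ toward a fixed point converge to the solution nearest to that point, with efficiency $O(k^{-1/2})$. This includes unconstrained Euclidean dual averaging. Without the pull, the outputs of optimally tuned finite runs converge to a single solution, and the standard ergodic estimate is an asymptotic equality. We also give scaled stepsizes for the incremental method that need no bound on the subgradients. Examples show that our orders of magnitude cannot be improved and that the convergence results fail in Hilbert space.

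**Key words.** nondifferentiable optimization, convex programming, approximate subgradients, incremental methods, iterative regularization, dual averaging

**AMS subject classifications.** 65K05, 90C25

## 1. Introduction

Consider the problem

$$f_*:=\inf\{f(x):x\in S\},\qquad f:=\sum_{i=1}^m f_i, \tag{1.1}$$

in which $S\subset\mathbb R^n$ is nonempty, closed, and convex, and the functions $f_i$ are closed, proper, convex, and finite on $S$. Write $S_*$ for its solution set, $\mathrm I_S$ for the indicator function of $S$, $f_S:=f+\mathrm I_S$, and $f_i^S:=f_i+\mathrm I_S$. Given $x^1\in S$ and an *anchor* $a\in S$, we study the iteration

$$x_1^k:=x^k,\quad x_{i+1}^k:=P_S(x_i^k-\nu_kg_i^k),\quad g_i^k\in\partial_{\epsilon_i^k}f_i^S(x_i^k),\quad i=1\colon m, \tag{1.2a}$$

$$\hat x^k:=x_{m+1}^k,\qquad x^{k+1}:=(1-\alpha_k)\hat x^k+\alpha_ka. \tag{1.2b}$$

Here $\nu_k>0$ is the stepsize, $\epsilon_k:=\sum_i\epsilon_i^k$ is the error, and $\alpha_k\in[0,1]$. We call the method *plain* if $\alpha_k\equiv0$, and *anchored* otherwise. The plain method is the approximate subgradient method of Kiwiel [Kiw04] for $m=1$, and his incremental method for $m>1$.

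For bounded subgradients and $S_*\ne\emptyset$, the full convergence theorem [Kiw04, Thm. 3.4 and Cor. 9.2] shows that the plain iterates converge to a solution if

$$\sum_k\nu_k=\infty,\qquad\sum_k\nu_k^2<\infty,\qquad\sum_k\nu_k\epsilon_k<\infty; \tag{1.3}$$

see also [AIS98, AnW09, CoL93, NeB01]. The optimal efficiency $O(k^{-1/2})$, however, is obtained with $\nu_k$ of order $k^{-1/2}$, which violates (1.3). This conflict is pointed out in [Kiw04, Rem. 8.3(i)].

Anchoring is a classical device [BaP74, Bru74, Hal67]. For nonsmooth objectives its usual analysis needs $\nu_k^2$ to be summable or $o(\alpha_k)$ (see also [AmY19, Mai08]), so the conflict remains. Polyak's stepsize [Pol69] avoids it by using $f_*$ and objective values. Recent sharp results on the last iterate [BCCP26, KoS26, ZaG25] concern objective values. Convergence of the iterates for definable objectives and stepsizes of order $1/k$ is proved in [LaS25].

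We show that, after a small perturbation of the squared distance to a solution, the second-order term of the basic subgradient estimate drops from $O(\nu^2)$ to $o(\nu^2)$. No smoothness, growth, or nondegeneracy condition is needed. This has three main consequences.

- The anchored iterates converge to $P_{S_*}a$ in the borderline case $\nu_k^2=O(\alpha_k)$ (Theorem 5.2). In particular, both summability conditions of (1.3) may fail, and full convergence holds together with optimal efficiency (Theorem 7.1).
- The outputs of the plain method with stepsizes tuned optimally to a horizon $N$ converge to one solution as $N\to\infty$ (Theorem 4.4).
- The ergodic bound behind [Kiw04, Thm. 3.2] becomes a two-sided estimate (Theorem 4.1).

For infinite runs with stepsizes of order $k^{-1/2}$, our convergence result does use the step (1.2b). We obtain no rate for the iterates themselves.

Section 2 contains two lemmas, and section 3 derives the new estimate. The plain and anchored methods are treated in sections 4 and 5. Section 6 removes the bound on the subgradients, section 7 deals with efficiency, and section 8 shows that the assumptions are sharp.

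We write $[t]_+:=\max\{t,0\}$, $d_C$ for the distance to a set $C$, and $h^*$ for the conjugate of $h$. Finally,

$$\lambda_k:=\sup\{\nu_j:j\ge k\}$$

is the least nonincreasing majorant of the stepsizes, so $\lambda_k=\nu_k$ if they are nonincreasing.

## 2. Technical preliminaries

The first lemma is standard.

**Lemma 2.1.** *Let $w_k,c_k,d_k\ge0$ and $\alpha_k\in[0,1]$ satisfy $\sum_k(c_k+d_k)<\infty$ and $w_{k+1}\le(1+d_k)(1-\alpha_k)w_k+c_k$. Then $\{w_k\}$ is bounded, and $w_k\to0$ if $\sum_k\alpha_k=\infty$.*

*Proof.* With $\Pi:=\prod_k(1+d_k)$, induction gives $w_{q+1}\le\Pi\,[w_p\prod_{k=p}^q(1-\alpha_k)+\sum_{k\ge p}c_k]$. Let $q\to\infty$ and then $p\to\infty$. ∎

The second lemma identifies the subspace in which the iterates can keep oscillating. It relies on finite dimensionality.

**Lemma 2.2.** *Let $h_i:\mathbb R^n\to[0,\infty]$ be finitely many functions with $h_i(0)=0$, and let $L>0$. Put*

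$$Q_i:=\{p:|p|\le L,\ h_i^*(p)\le0\},\quad K:=\sum_i\mathbb R_+Q_i,\quad V:=K\cap(-K),\quad F_i:=Q_i\cap V.$$

(i) *There is $\kappa>0$ such that $\max_i\max_{p\in F_i}\langle p,x\rangle\ge\kappa|P_Vx|$ for all $x$.*

(ii) *For each $\theta>0$ there are $c\in\mathbb R^n$ and $M>0$ such that*

$$d_{F_i}(p)\le\theta+\langle c,p\rangle+Mh_i^*(p)\quad\text{for all } i \text{ and } |p|\le L. \tag{2.1}$$

*Proof.* Each $h_i^*$ is closed, convex, and nonnegative, and each $Q_i$ is a compact convex set containing $0$. Thus $K$ is a convex cone and $V$ is a subspace. If $u_1,\dots,u_r\in K$ have a sum $u\in V$, then $-u_1=u_2+\dots+u_r-u\in K$. Hence $u_1\in V$, and likewise every $u_j\in V$.

(i) The last observation gives $V=\sum_i\mathbb R_+F_i$. So each unit vector of $V$ has a positive inner product with some element of $\bigcup_iF_i$. Now use compactness of the unit sphere of $V$ and the inclusions $F_i\subset V$. If $V=\{0\}$, any $\kappa$ will do.

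(ii) Let $\Gamma$ be the convex hull of the compact set $\bigcup_i\{(p,d_{F_i}(p)):p\in Q_i\}$. By the same observation, $\Gamma$ meets $\{0\}\times\mathbb R$ only at the origin. Separate the compact set $\Gamma$ strictly from the ray $\{0\}\times[\theta,\infty)$. This gives $(c,t)$ such that $td-\langle c,p\rangle<t\theta$ for all $(p,d)\in\Gamma$. Since $0\in\Gamma$, we have $t>0$ and may take $t=1$.

The set of points $p$ with $|p|\le L$ and $d_{F_i}(p)\ge\theta+\langle c,p\rangle$ is therefore compact and disjoint from $Q_i$. The function $h_i^*$ is bounded away from zero on it, so (2.1) holds for large $M$. ∎

## 3. Basic estimates

### 3.1. The standard estimate and its slack

We call an iteration *$G$-bounded* if $|g_i^k|\le G$ for all $i$ and, when $m>1$, each $\partial f_i^S(x^k)$ contains a vector of norm at most $G$. Except in section 6, all iterations are assumed $G$-bounded for a fixed $G>0$. The points $x_1^k,\dots,x_{m+1}^k$ then lie within $mG\nu_k$ of each other, and by [Kiw04, Lems. 3.1 and 9.1],

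$$|\hat x^k-y|^2\le|x^k-y|^2-2\nu_k\left[f(x^k)-f(y)-\epsilon_k-\tfrac12m^2G^2\nu_k\right]\quad\forall y\in S. \tag{3.1}$$

Convexity gives

$$|x^{k+1}-y|^2\le(1-\alpha_k)|\hat x^k-y|^2+\alpha_k|a-y|^2. \tag{3.2}$$

Hence, with sums over $k=p\colon q$,

$$\frac{\sum\nu_kf(x^k)}{\sum\nu_k}-f(y)\le\frac{|x^p-y|^2+\sum\left(2\nu_k\epsilon_k+m^2G^2\nu_k^2+\alpha_k|a-y|^2\right)}{2\sum\nu_k}. \tag{3.3}$$

We also need an exact form of (3.1). The vector $n_i^k:=(x_i^k-\nu_kg_i^k-x_{i+1}^k)/\nu_k$ is normal to $S$ at $x_{i+1}^k$, and $|n_i^k|\le|g_i^k|$. Fix $z\in S_*$ and let

$$f_{\rm inc}^k:=\sum_if_i(x_i^k),\qquad\hat\gamma_k:=\tfrac12\nu_k\sum_i\left(|g_i^k|^2-|n_i^k|^2\right),$$

$$\beta_k:=\sum_i\left[f_i(z)-f_i(x_i^k)+\langle g_i^k,x_i^k-z\rangle+\epsilon_i^k+\langle n_i^k,x_{i+1}^k-z\rangle\right]\ge0.$$

Taking squared norms in $x_{i+1}^k-z+\nu_kn_i^k=x_i^k-z-\nu_kg_i^k$ and summing over $i$ yields

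$$\tfrac12|\hat x^k-z|^2-\tfrac12|x^k-z|^2=-\nu_k\left[f_{\rm inc}^k-\hat\gamma_k-f_*+\beta_k-\epsilon_k\right]. \tag{3.4}$$

### 3.2. A perturbed distance

All our convergence results rest on the following estimate.

**Theorem 3.1.** *Let $z\in S_*$. There exist $\bar\lambda>0$, functions $\omega,\tau:(0,\bar\lambda]\to\mathbb R_+$, and functions $\chi_\lambda:\mathbb R^n\to\mathbb R$ for $0<\lambda\le\bar\lambda$, depending only on the problem, $G$, and $z$, with the following properties.*

(i) *$\tau$ is nondecreasing, and $\tau(\lambda)\to0$ and $\omega(\lambda)/\lambda\to0$ as $\lambda\downarrow0$.*

(ii) *$\chi_\lambda$ is $\tau(\lambda)$-Lipschitz, $\chi_\lambda(z)=0$, and $|\chi_\lambda(x)-\chi_{\lambda'}(x)|\le[\tau(\lambda)-\tau(\lambda')]\,|x-z|$ for $\lambda'\le\lambda$.*

(iii) *The function $\Phi_\lambda:=\frac12|\cdot-z|^2+\chi_\lambda$ satisfies*

$$\Phi_\lambda(\hat x^k)-\Phi_\lambda(x^k)\le\nu_k\left[\epsilon_k+\omega(\lambda)-\tfrac12\beta_k\right]\quad\text{whenever }\nu_k\le\lambda. \tag{3.5}$$

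*Proof.* Assume $z=0$ and drop the index $k$.

*Step 1: centering.* The functions $f_i^S$ have the common domain $S$. The sum rule [Roc70, Thm. 23.8] therefore gives

$$s_i\in\partial f_i^S(z)\quad\text{with}\quad\sum_{i=1}^ms_i=0. \tag{3.6}$$

For $i=1\colon m$, define

$$h_i:=f_i^S-f_i(0)-\langle s_i,\cdot\rangle,\qquad p_i:=g_i-s_i,\qquad y_i:=x_i,$$

$$h_{m+i}:=\mathrm I_S,\qquad p_{m+i}:=n_i,\qquad y_{m+i}:=x_{i+1},\qquad\epsilon_{m+i}:=0.$$

In the rest of the proof, $i$ ranges over $1\colon2m$. We have $h_i\ge0=h_i(0)$, $|p_i|\le L:=G+\max_j|s_j|$, and $\hat x=x-\nu\sum_ip_i$. Since $p_i\in\partial_{\epsilon_i}h_i(y_i)$,

$$b_i:=\langle p_i,y_i\rangle-h_i(y_i)+\epsilon_i\ge h_i^*(p_i),\qquad\sum_ib_i=\beta.$$

Take $V$, $F_i$, and $\kappa$ from Lemma 2.2.

*Step 2: the estimate for fixed parameters.* Let $\theta>0$, take $c$ and $M$ as in (2.1), and let $\rho\ge\Delta:=mG\nu$. Set

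$$\chi(y):=2\rho\langle c,y\rangle-\int_0^{|P_Vy|}r\,[1-r/\rho]_+\,dr,\qquad\Phi:=\tfrac12|\cdot|^2+\chi. \tag{3.7}$$

This function is continuously differentiable. By the mean value theorem, there is $y\in[x,\hat x]$ such that

$$\Phi(x)-\Phi(\hat x)=\nu\sum_i\langle p_i,\ y-(1-t)v+2\rho c\rangle, \tag{3.8}$$

where $v:=P_Vy$ and $t:=\min\{1,|v|/\rho\}$. Note that $|y-y_i|\le\Delta$, $(1-t)|v|\le\rho$, and $|v|\ge t\rho$.

Let $\tilde p_i:=P_{F_i}p_i$ and $d_i:=|p_i-\tilde p_i|$. Then

$$\langle\tilde p_i,y\rangle=\langle\tilde p_i,v\rangle,\qquad\langle\tilde p_i,y_i\rangle\le h_i(y_i),\qquad|p_i-(1-t)\tilde p_i|\le d_i+tL.$$

Consequently,

$$\begin{aligned}\langle p_i,y-(1-t)v\rangle&=\langle p_i-(1-t)\tilde p_i,y\rangle-(1-t)\langle p_i-\tilde p_i,v\rangle\\&\ge\langle p_i-(1-t)\tilde p_i,y_i\rangle-(d_i+tL)\Delta-\rho d_i\\&\ge b_i-\epsilon_i+t\,h_i(y_i)-tL\Delta-2\rho d_i.\end{aligned}$$

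By (2.1), $\langle c,p_i\rangle-d_i\ge-\theta-Mb_i$. By Lemma 2.2(i), there are $j$ and $p\in F_j$ with $\langle p,y\rangle\ge\kappa|v|$, so

$$\sum_ih_i(y_i)\ge h_j(y_j)\ge\langle p,y_j\rangle\ge\kappa t\rho-L\Delta.$$

Substituting these bounds in (3.8) and then minimizing over $t$, we obtain

$$\begin{aligned}\frac{\Phi(x)-\Phi(\hat x)}\nu&\ge(1-2M\rho)\beta-\epsilon-4m\theta\rho+\kappa\rho t^2-(2m+1)L\Delta t\\&\ge(1-2M\rho)\beta-\epsilon-4m\theta\rho-C_0\nu^2/\rho,\end{aligned} \tag{3.9}$$

where $C_0:=[(2m+1)LmG]^2/(4\kappa)$ does not depend on $\theta$.

*Step 3: choice of the parameters.* For $l=1,2,\dots$, put $A_l:=\max\{mG,2lC_0\}$ and $\theta_l:=1/(8mlA_l)$. Let $c_l$ and $M_l$ correspond to $\theta_l$, and let $C_l:=A_l(2|c_l|+1)$. Choose a strictly decreasing sequence $t_l\to0$ with $4M_lA_lt_l\le1$ and $C_lt_l\le2^{-l}$, and set $\bar\lambda:=t_1$.

For $\lambda\in(t_{l+1},t_l]$, define $\chi_\lambda$ by (3.7) with $c=c_l$ and $\rho=A_l\lambda$, and put

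$$\omega(\lambda):=\lambda/l,\qquad\tau(\lambda):=C_l\lambda+6\cdot2^{-l}.$$

Then (i) holds, and (3.9) gives (iii).

In (3.7) we have $|\nabla\chi|\le(2|c|+1)\rho$ and $|\partial\chi(y)/\partial\rho|\le(2|c|+1)|y|$. Thus $\chi_\lambda$ is $C_l\lambda$-Lipschitz, and (ii) holds if $\lambda'$ lies in the same interval as $\lambda$. If instead $\lambda'\le t_{l+1}$, then $|\chi_\lambda(y)-\chi_{\lambda'}(y)|\le2\cdot2^{-l}|y|$, while $\tau(\lambda)-\tau(\lambda')\ge(6-\frac72)2^{-l}$. So (ii) holds in this case too. ∎

*Remark* 3.2.

(i) The integral in (3.7) makes $\Phi$ insensitive to oscillations of size $O(\nu)$ within $V$. The linear term accounts for subgradients that leave $V$, which cannot cancel each other.

(ii) Several ingredients have precedents. Centering as in (3.6) is familiar from splitting methods [Pas79]. The subspace $V$ is related to the $\mathcal{VU}$-decomposition [LOS00]. Cancellation of subgradients along a run is studied in [BPR20], and perturbed Lyapunov functions are common in stochastic approximation [KuY03].

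### 3.3. Summing the estimate

From now on, $r_k:=|x^k-z|$ and $\tau_k:=\tau(\lambda_k)$.

**Lemma 3.3.** *Let $z\in S_*$, $p\le q$, and $\lambda_p\le\bar\lambda$. Put $\pi_k:=|a-\hat x^k|\,(|\hat x^k-z|+r_{k+1}+\tau_k)$ and*

$$E:=\sum_{k=p}^q\left\{\nu_k[\epsilon_k+\omega(\lambda_k)]+\alpha_k\pi_k\right\},\qquad R:=(r_p^2+2E)^{1/2}+4\tau_p.$$

*Then*

$$\max_{p\le k\le q+1}r_k\le R\qquad\text{and}\qquad\Bigl|\sum_{k=p}^q\nu_k\left(f_{\rm inc}^k-\hat\gamma_k-f_*\right)\Bigr|\le2R^2. \tag{3.10}$$

*Proof.* The step from $\hat x^k$ to $x^{k+1}$ changes each of $\Phi_{\lambda_k}$ and $\frac12|\cdot-z|^2$ by at most $\alpha_k\pi_k$. Let $r$ be the maximum in (3.10), and let $p\le j\le q$. Sum (3.5) with $\lambda=\lambda_k$ over $k=p\colon j$. By Theorem 3.1(ii), the changes of $\lambda$ cost at most $(\tau_p-\tau_j)r$, and removing $\chi$ at the two ends costs at most $(\tau_p+\tau_j)r$. Hence

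$$r_{j+1}^2+\sum_{k=p}^j\nu_k\beta_k\le r_p^2+2E+4\tau_pr. \tag{3.11}$$

It follows that $r^2\le r_p^2+2E+4\tau_pr$. So $r\le R$, and the right side of (3.11) is at most $R^2$.

By (3.4), the sum in (3.10) differs by at most $E\le R^2/2$ from

$$\Bigl(\tfrac12r_p^2+\sum\nu_k\epsilon_k\Bigr)-\Bigl(\tfrac12r_{q+1}^2+\sum\nu_k\beta_k\Bigr).$$

Both brackets lie in $[0,R^2]$. ∎

## 4. Convergence of the plain method

In this section $\alpha_k\equiv0$ and $S_*\ne\emptyset$. We denote by $\bar x^k$ and $\bar f_k$ the averages of $x^j$ and $f(x^j)$, $j=1\colon k$, with weights proportional to $\nu_j$.

### 4.1. Cesàro averages

**Theorem 4.1.** *Suppose that $\nu_k\to0$, $\Sigma_k:=\sum_{j\le k}\nu_j\lambda_j\to\infty$, and $\sum_{j\le k}\nu_j\epsilon_j=o(\Sigma_k)$. Then $|x^k|^2=o(\Sigma_k)$ and*

$$\sum_{j=1}^k\nu_j\left(f_{\rm inc}^j-f_*\right)=\sum_{j=1}^k\nu_j\hat\gamma_j+o(\Sigma_k).$$

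*Proof.* Apply Lemma 3.3 with a large fixed $p$ and $q=k$. Since $\omega(\lambda_j)=o(\lambda_j)$, we have $R^2=o(\Sigma_k)$. ∎

*Remark* 4.2. Let $m=1$ and $S=\mathbb R^n$, and let $\bar\gamma_k$ be the weighted average of $\frac12\nu_j|g_1^j|^2$, $j=1\colon k$. Suppose in Theorem 4.1 that the stepsizes are nonincreasing and the subgradients are bounded away from zero. The estimate [Kiw04, (3.11)] then bounds the upper limit of $(\bar f_k-f_*)/\bar\gamma_k$ by $1$. Theorem 4.1 shows that this ratio tends to $1$ along every such run.

### 4.2. Full convergence

In the hypothesis of [Kiw04, Thm. 3.4], the term of order $\nu_k$ that accompanies $\epsilon_k$ may be replaced by one of order $o(\lambda_k)$.

**Theorem 4.3.** *There is a function $\omega(\lambda)=o(\lambda)$, depending only on the problem and $G$, such that $\{x^k\}$ converges to a point of $S_*$ whenever $\nu_k\to0$, $\sum_k\nu_k=\infty$, and $\sum_k\nu_k[\epsilon_k+\omega(\lambda_k)]<\infty$.*

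*Proof.* Choose a finite set $Z\subset S_*$ whose affine hull contains $S_*$. For small arguments, let $\omega$ be the maximum of the functions given by Theorem 3.1 for $z\in Z$; its other values are immaterial. Letting $q\to\infty$ and then $p\to\infty$ in Lemma 3.3 shows that $|x^k-z|$ has a finite limit for each $z\in Z$.

For any $y\in S_*$, the function $|\cdot-y|^2$ differs by a constant from an affine combination of the functions $|\cdot-z|^2$, $z\in Z$. So $|x^k-y|$ converges as well. By (3.3), $\liminf_kf(x^k)=f_*$. Since $f_S$ is closed, some cluster point $y$ lies in $S_*$, and then $x^k\to y$. ∎

### 4.3. Runs of prescribed length

For each $x^1\in S$ there is a unique continuous curve $\xi$ on $\mathbb R_+$, locally absolutely continuous on $(0,\infty)$, with $\xi(0)=x^1$ and $-\dot\xi(t)\in\partial f_S(\xi(t))$ for almost all $t$ [Bre73]. Since $S_*\neq\emptyset$, it converges to a point $\xi_\infty\in S_*$ [Bru75].

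**Theorem 4.4.** *For each $N$, consider a run of $N$ iterations from the same point $x^1$. Its stepsizes, errors, and subgradients may depend on $N$, and $\lambda_k:=\max_{k\le j\le N}\nu_j$. Suppose that, as $N\to\infty$,*

$$\lambda_1\to0,\qquad\sum_{k=1}^N\nu_k\to\infty,\qquad\sum_{k=1}^N\nu_k\epsilon_k\to0,\qquad\sum_{k=1}^N\nu_k\lambda_k=O(1). \tag{4.1}$$

*Let $t_k:=\sum_{j<k}\nu_j$. Then $\max_{k\le N+1}|x^k-\xi(t_k)|\to0$. In particular, the outputs $x^{N+1}$ and $\bar x^N$ converge to $\xi_\infty$.*

*Proof.* The piecewise linear curves that pass through $x^k$ at time $t_k$ are $mG$-Lipschitz. Let $\zeta$ be a locally uniform limit of a subsequence of them. On a bounded time interval, $\sum\nu_k^2=O(\lambda_1)\to0$. Summing (3.1), and using Fatou's lemma and the closedness of $f_S$, we get

$$\tfrac12|\zeta(t)-y|^2-\tfrac12|\zeta(s)-y|^2\le\int_s^t[f(y)-f_S(\zeta(u))]\,du\qquad(s<t,\ y\in S).$$

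At any $s$ where $\zeta$ is differentiable, divide by $t-s$ and let $t\downarrow s$. This gives $-\dot\zeta(s)\in\partial f_S(\zeta(s))$. Thus $\zeta=\xi$, and the curves converge to $\xi$ locally uniformly.

Now fix $T$. Apply Lemma 3.3 with $z=\xi_\infty$, $q=N$, and the first $p$ such that $t_p\ge T$. We have $r_p\to|\xi(T)-\xi_\infty|$ and $\tau_p\to0$. By (4.1),

$$E\le\sum_k\nu_k\epsilon_k+\sup_{\lambda\le\lambda_1}\frac{\omega(\lambda)}\lambda\sum_k\nu_k\lambda_k\to0.$$

Hence $\limsup_N\max_{k\ge p}|x^k-\xi_\infty|\le|\xi(T)-\xi_\infty|$. Letting $T\to\infty$ completes the proof. ∎

*Remark* 4.5. An argument based on (3.1) alone needs $\sum_k\nu_k^2\to0$. Condition (4.1) also admits the optimal constant stepsizes, proportional to $N^{-1/2}$, and the stepsizes proportional to $(N+1-k)/(N+1)^{3/2}$ that are optimal for the last iterate [ZaG25]. The limit does not depend on the schedule, the oracle, or the splitting of $f$.

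## 5. Convergence of the anchored method

When $S_*\ne\emptyset$, we now take $z:=P_{S_*}a$ in Theorem 3.1 and write $D:=|a-z|$.

**Lemma 5.1.** *For each $\eta>0$ there is $\lambda_\eta\in(0,\bar\lambda]$ such that, if $\nu_k\le\lambda\le\lambda_\eta$ and $\alpha_k\le\lambda_\eta\nu_k$, then*

$$\Phi_\lambda(x^{k+1})\le(1-\alpha_k)\Phi_\lambda(x^k)+\eta\alpha_k+\nu_k[\epsilon_k+\omega(\lambda)]. \tag{5.1}$$

*Proof.* Write $\alpha:=\alpha_k$, $\tau:=\tau(\lambda)$, and $s:=|\hat x^k-a|$. We have

$$|x^{k+1}-z|^2=(1-\alpha)|\hat x^k-z|^2+\alpha D^2-\alpha(1-\alpha)s^2.$$

Theorem 3.1(ii) gives $\chi_\lambda(x^{k+1})\le(1-\alpha)\chi_\lambda(\hat x^k)+\alpha\tau(2s+D)$. Since $2s\le1+s^2$,

$$\Phi_\lambda(x^{k+1})\le(1-\alpha)\Phi_\lambda(\hat x^k)+\alpha B,\qquad B:=\tfrac12D^2-\tfrac12(1-\alpha-2\tau)s^2+\tau(1+D).$$

First, suppose $|x^k-a|^2\ge D^2-\eta$. Then $s\ge[D^2-\eta]_+^{1/2}-mG\lambda$, so $B\le\eta$ if $\lambda_\eta$ is small. Thus (5.1) follows from (3.5).

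Otherwise $x^k$ lies in the compact set $\{x:|x-a|^2\le D^2-\eta\}$. This set misses $S_*$, so $f_S\ge f_*+\zeta$ on it for some $\zeta>0$. For small $\lambda_\eta$, (3.1) and Theorem 3.1(ii) yield

$$\Phi_\lambda(\hat x^k)-\Phi_\lambda(x^k)\le\nu_k\left[\epsilon_k-\zeta+\tfrac12m^2G^2\lambda+mG\tau\right]\le\nu_k(\epsilon_k-\zeta/2).$$

For small $\lambda_\eta$ we also have $\alpha B\le\lambda_\eta\nu_k(D^2+1)\le(1-\alpha)\nu_k\zeta/2$. Again (5.1) follows. ∎

Here is our main result.

**Theorem 5.2.** *Suppose that $\nu_k\to0$, $\alpha_k/\nu_k\to0$, $\sum_k\alpha_k=\infty$, and*

$$\nu_k\lambda_k\le C\alpha_k+c_k,\qquad\nu_k\epsilon_k\le o(\alpha_k)+c_k \tag{5.2}$$

*for some constant $C$ and some summable sequence $c_k\ge0$. Then $\bar f_k\to f_*$, and the following are equivalent:*

(i) *$S_*\neq\emptyset$.*

(ii) *$\{x^k\}$ is bounded.*

(iii) *$\{x^k\}$ converges to a point of $S_*$, namely $P_{S_*}a$.*

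*Proof.* The assumptions imply $\sum_k\nu_k=\infty$. They also imply that the right side of (3.3), with $p=1$, tends to zero for each $y\in S$. So $\bar f_k\to f_*$ and $\liminf_kf(x^k)=f_*$. As $f_S$ is closed, (ii) implies (i). Clearly (iii) implies (ii).

Assume (i) and fix $\eta\in(0,1]$. Let $U_k:=\Phi_{\lambda_k}(x^k)$ and $d_k:=\tau_k-\tau_{k+1}$, so that $d_k\ge0$ and $\sum_kd_k<\infty$. All estimates below are for large $k$.

Because $\omega(\lambda_k)=o(\lambda_k)$, (5.2) gives $\nu_k[\epsilon_k+\omega(\lambda_k)]\le\eta\alpha_k+2c_k$. By Lemma 5.1 and Theorem 3.1(ii),

$$U_{k+1}\le(1-\alpha_k)U_k+2\eta\alpha_k+2c_k+d_kr_{k+1}.$$

Let $w_k:=[U_k-2\eta]_+$. Since $\tau_k\le1$, we have $U_k\ge\frac12r_k^2-\tau_kr_k\ge r_k-2$, and hence $r_k\le w_k+4$. Using $d_k\le\frac12$, we obtain

$$w_{k+1}\le(1+2d_k)\left[(1-\alpha_k)w_k+2c_k+4d_k\right].$$

Lemma 2.1 gives $w_k\to0$. So $\{r_k\}$ is bounded and $\limsup_kr_k^2\le4\eta$. As $\eta$ was arbitrary, (iii) holds. ∎

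There is a counterpart for nonvanishing stepsizes.

**Corollary 5.3.** *Let $S_*\ne\emptyset$ and $c,\rho>0$. There is $\theta>0$ such that, if $\nu_k\equiv\nu\le\theta$, $\alpha_k\equiv c\nu^2$, and $\epsilon_k\le\theta\nu$, then*

$$\limsup_k|x^k-P_{S_*}a|\le\rho,\qquad\limsup_k\bar f_k\le f_*+\tfrac12\left(2\theta+m^2G^2+cD^2\right)\nu.$$

*Proof.* Given $\eta$, Lemma 5.1 shows for small $\theta$ that $\limsup_k\Phi_\nu(x^k)\le\eta+[\theta+\omega(\nu)/\nu]/c$. Choose $\eta$ and then $\theta$ small. The second bound follows from (3.3). ∎

*Remark* 5.4.

(i) The anchored methods of [AmY19, BaP74, Bru74, Mai08] are analyzed in the regime where $\nu_k^2$ is summable or $o(\alpha_k)$. In that regime the bound (3.3) cannot give optimal efficiency. Indeed, with sums over $j=\lceil k/2\rceil\colon k$, the Cauchy–Schwarz inequality gives

$$k^{1/2}\,\frac{1+\sum\alpha_j}{\sum\nu_j}\ge\left(\frac{1+\sum\alpha_j}{\sum\nu_j^2}\right)^{1/2}\to\infty.$$

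(ii) For $m=1$ and $S=\mathbb R^n$, Euclidean dual averaging [Nes09] reads $x^{k+1}=x^1-\nu_{k+1}\sum_{j\le k}g_1^j$. This is (1.2) with $a=x^1$ and $\alpha_k=1-\nu_{k+1}/\nu_k$. For general $S$, the same weights give a stabilized method of [FHPF22]. Theorem 5.2 applies to $\nu_k=\nu k^{-1/2}$. It also applies to Nesterov's choice $\nu_k=\nu/b_k$ with $b_1=1$ and $b_{k+1}=b_k+1/b_k$, for which $\alpha_k=1/(1+b_k^2)$. So these iterates converge to the solution nearest to $x^1$. We know of no earlier proof of this when the solution is not unique. We make no claim about dual averaging with constraints.

(iii) In contrast with [Kiw04, Thm. 4.1], Corollary 5.3 needs no coercivity and confines the iterates near a single solution. The objective accuracy remains $O(\nu)$.

## 6. Using scaled stepsizes

The scalings of [Kiw04, sect. 7] dispense with a bound on the subgradients, but only for $m=1$. The running maximum familiar from adaptive methods does so for every $m$, provided it is updated within each cycle.

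Assume a *locally bounded oracle*: $g_i^k=g_i(x_i^k,\epsilon_i^k)$, where each mapping $g_i(x,\epsilon)\in\partial_\epsilon f_i^S(x)$ is bounded on bounded subsets of $S\times\mathbb R_+$. Let $G_i^k$ be the least number in $\{1,2,4,\dots\}$ that bounds the norms of $g_i^k$ and of all earlier subgradients. Replace $\nu_k$ in step $i$ of (1.2a) by

$$\nu_i^k:=\sigma_k/G_i^k,\qquad\text{where }\sigma_k>0\text{ is nonincreasing}. \tag{6.1}$$

**Theorem 6.1.** *Suppose that $S_*\ne\emptyset$, $\sup_k\epsilon_k<\infty$, and $\sigma_k(\sigma_k+\epsilon_k)\le C\alpha_k+c_k$, where $c_k\ge0$ is summable. Then $\{x^k\}$ is bounded. From some iteration on, the method is (1.2) with $G$-bounded iterations and $\nu_k=\sigma_k/G_\infty$, for some constants $G$ and $G_\infty$.*

*Proof.* Take $z\in S_*$ and $s_i$ as in (3.6), and let $s:=\sum_i|s_i|$. We have $\nu_i^k|g_i^k|\le\sigma_k$ and

$$\langle g_i^k,x_i^k-z\rangle\ge f_i(x_i^k)-f_i(z)-\epsilon_i^k\ge\langle s_i,x_i^k-z\rangle-\epsilon_i^k.$$

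By nonexpansiveness of $P_S$,

$$|\hat x^k-z|^2\le r_k^2-2\sum_i\nu_i^k\langle s_i,x_i^k-z\rangle+2\sigma_k\epsilon_k+m\sigma_k^2.$$

Since $\sum_is_i=0$ and $|x_i^k-x^k|\le m\sigma_k$, the sum over $i$ is at least $-d_kr_k-ms\sigma_k^2$, where $d_k:=s(\nu_1^k-\nu_m^k)$. The stepsizes (6.1) are nonincreasing in order of use, so $d_k\ge0$ and $\sum_kd_k<\infty$.

Put $u_k:=1+r_k^2$, so that $2r_k\le u_k$. By (3.2), for some constant $C'$,

$$u_{k+1}\le(1-\alpha_k)(1+d_k)u_k+C'\alpha_k+C'c_k\le(1+d_k)\max\{u_k,C'\}+C'c_k.$$

Lemma 2.1, applied to $\max\{u_k,C'\}$, shows that $\{x^k\}$ is bounded. Hence so are the sequences $\{x_i^k\}$, $\{g_i^k\}$, and $\{g_i(x^k,0)\}$, and $G_i^k$ changes only finitely often. ∎

*Remark* 6.2. With $\sigma_k=k^{-1/2}$, $\alpha_k=1/k$, and $\epsilon_k=o(k^{-1/2})$, Theorems 6.1 and 5.2 give $x^k\to P_{S_*}a$ for every solvable problem with a locally bounded oracle. No restarts are needed. With $\alpha_k\equiv0$, Theorem 6.1 supplies scaled stepsizes for the plain incremental method.

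## 7. Efficiency estimates

In this section, sums and the weighted averages $\bar x^k$, $\bar f_k$ are taken over $j=\lceil k/2\rceil\colon k$.

**Theorem 7.1.** *Let $S_*\neq\emptyset$, $x^1=a$, $\nu_k=\nu k^{-1/2}$, and $\alpha_k=\alpha/k$, where $\nu>0$ and $\alpha\in(0,1]$. Suppose $\epsilon_k\le C_\epsilon k^{-1/2}$, and put $H:=2\nu C_\epsilon+m^2G^2\nu^2$. Then*

$$f(\bar x^k)-f_*\le\bar f_k-f_*\le\frac{(1+2\alpha)(D^2+H/\alpha)}{\nu\,k^{1/2}}\quad\text{for all }k. \tag{7.1}$$

*If $\epsilon_k=o(k^{-1/2})$, then in addition $x^k$ and $\bar x^k$ converge to $P_{S_*}a$, and*

$$\frac{\sum\nu_j(f_{\rm inc}^j-\hat\gamma_j)}{\sum\nu_j}=f_*+o(k^{-1/2}). \tag{7.2}$$

*Proof.* By (3.1) and (3.2), $r_{k+1}^2\le(1-\alpha_k)r_k^2+\alpha_k(D^2+H/\alpha)$. Hence $r_k^2\le D^2+H/\alpha$ for all $k$. Since $\sum1/j\le2$ and $\sum\nu_j\ge\nu k^{1/2}/2$, (3.3) with $y=z$ yields (7.1).

If $\epsilon_k=o(k^{-1/2})$, Theorem 5.2 gives $r_k\to0$. In Lemma 3.3 with $p=\lceil k/2\rceil$ and $q=k$, we then have $\pi_j\to0$, $E\to0$, and $R\to0$. This proves (7.2). ∎

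*Remark* 7.2. The bound (7.1) is independent of $n$ and has the optimal order of [Kiw04, Thms. 8.2 and 9.13]. Those theorems obtain full convergence only at the price of the order $k^{s-1}$ with $s>1/2$. If objective values are available, (7.2) estimates $f_*$ with an error of smaller order than (7.1).

## 8. Sharpness of the assumptions

We first show that $o(\alpha_k)$ in (5.2) cannot be relaxed to $O(\alpha_k)$.

*Example* 8.1. Let $f=0$, $S=[-1,1]$, $m=1$, and $x^1=a=0$. Let $\nu_k\epsilon_k=2c\alpha_k$, where $c\in(0,\frac12]$, $\alpha_k\to0$, and $\sum_k\alpha_k=\infty$. Both numbers $\pm\epsilon_k/2$ are $\epsilon_k$-subgradients of $f_S$ at every point of $S$. They produce $x^{k+1}=(1-\alpha_k)(x^k\pm c\alpha_k)\in[-c,c]$. With a fixed sign the iterates tend to $\pm c$. Alternating the sign over long stretches therefore prevents convergence.

The remaining examples have $m=1$, no constraints, and exact subgradients. They use the freedom to select any subgradient. As in the last-iterate lower bounds of [BCCP26], the iterates bounce between nearly opposite subgradients.

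Let $\mathcal H$ be $\mathbb R^2$ or $\ell^2$. We need vectors $e_j\in\mathcal H$ with nonnegative components and $1\le|e_j|\le2$, and nonincreasing numbers $\theta_j\in(0,1]$, such that for $j<l$,

$$\langle e_j,e_l\rangle\le|e_j|^2-\theta_j,\qquad\langle e_j,e_l\rangle\le|e_l|^2+2(l-j)\theta_j. \tag{8.1}$$

The indices are divided into consecutive *groups*. Within a group, $\theta_j$ is constant and sums to $1$.

In $\ell^2$, take the coordinate vectors and $\theta_j=1$.

In $\mathbb R^2$, group $i=1,2,\dots$ has $\theta_j=4^{-i}$. It consists of $2^i$ sweeps through the $2^i$ directions with polar angles $q\pi/2^{i+1}$, $q=1\colon2^i$. The length $|e_j|$ starts at $2$ and drops by $4^{-i}$ after each sweep of group $i$, so it stays above $1$. Then (8.1) holds, because $1-\cos(\pi t/2)\ge t^2$ on $[0,1]$ and $|e_j|-|e_l|\le(l-j)\theta_j$.

Given $\mu_1\le1$ and $0<\mu_{j+1}\le\mu_j/20$, put $b_j:=\theta_j\mu_j/4$ and define on $\mathbb R\times\mathcal H$

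$$f(u,v):=\max\Bigl\{4|v_-|,\ d_{[0,1]}(u),\ \sup_j\left[\langle e_j,v\rangle-b_j(1+u)\right]\Bigr\}, \tag{8.2}$$

where $v_-$ is the componentwise negative part of $v$. This function is convex, Lipschitz, and nonnegative. It vanishes on $[0,1]\times\{0\}$.

**Lemma 8.2.** *Let $u\in[0,1]$, $t\in[0,2]$, and $\nu\in[\mu_j/2,\mu_j]$. Then $(0,-te_j)\in\partial f(u,0)$ and $(-b_j,e_j)\in\partial f(u,\nu e_j)$.*

*Proof.* The first claim follows from $\langle-te_j,v\rangle\le4|v_-|\le f(u',v)$ for all $(u',v)$.

At $(u,\nu e_j)$, the first two terms of (8.2) vanish, and the $j$th affine function is at least $\nu(|e_j|^2-\theta_j)\ge0$. By (8.1), no later affine function exceeds this value. For $l<j$, the $l$th one is at most

$$\nu|e_j|^2-\theta_l\mu_j\left[20^{j-l}/4-2(j-l)\right]\le\nu(|e_j|^2-\theta_j).$$

So the $j$th affine function is active. ∎

Take $a=0$ and suppose that $x^k=(u,0)$ with $0\le u\le\frac12$. Suppose also that $\mu_j\ge\nu_k\ge\nu_{k+1}\ge\mu_j/2$ and $\alpha_k\le\frac12$. Use Lemma 8.2 with $t=\nu_{k+1}/[(1-\alpha_k)\nu_k]$. The next two iterations take the $v$-component to $\nu_{k+1}e_j$ and back to $0$. Their subgradient steps increase $u$ by $\nu_{k+1}b_j\in[\theta_j\mu_j^2/8,\frac14]$. We call this pair of iterations a *$j$-push*. At a point of $[0,1]\times\{0\}$ we may also *idle* by selecting the zero subgradient.

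**Theorem 8.3.** *Let $\nu_k=k^{-s}$ with $s\in(0,\frac12]$, and let $\sum_k\alpha_k=\infty$.*

(i) *If $\alpha_k=o(\nu_k^2)$, there is a Lipschitz convex function on $\mathbb R^3$ with $S_*\ne\emptyset$ for which an exact run of (1.2) does not converge.*

(ii) *If $\alpha_k=O(\nu_k^2)$, the same holds on $\ell^2$, where even weak convergence fails.*

*Proof.* Use $\mathcal H=\mathbb R^2$ for (i) and $\mathcal H=\ell^2$ for (ii). Fix an integer $\Lambda\ge20^{1/s}$. Choose even integers $K_j$ with $K_{j+1}\ge\Lambda K_j$, with equality within each group. Start group $i$ so late that the following hold:

- The weights $\alpha_k$ strictly after the previous group's last index $2K_j$ and before this group's first index sum to at least $i$.
- Throughout the group, $\alpha_k\le\frac12$ and $\alpha_k\le C\theta_j\nu_k^2$, for a fixed constant $C$.

The second requirement can be met because $\alpha_k=o(\nu_k^2)$ in case (i) and $\theta_j=1$ in case (ii). Define $f$ by (8.2) with $\mu_j:=K_j^{-s}$.

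Start at $x^1=0$. At each even $k\in[K_j,2K_j)$, begin a $j$-push if $u^k\le\frac12$. Idle in all iterations that are not part of a push. Then $u^k\in[0,1]$ for all $k$, and $u^k\le e^{-i}$ at the start of group $i$.

Suppose $u^k\to0$. Then all late pushes are performed. On $[K_j,\Lambda K_j)$ they increase $u$ by at least $\theta_jK_j\mu_j^2/16$. On the same range, the steps (1.2b) decrease $u$ by at most

$$\sum_k2\alpha_ku^{k+1}\le2C\Lambda\,\theta_jK_j\mu_j^2\sup_{k>K_j}u^k.$$

Since $K_j\mu_j^2\ge1$, the net increase is at least $\theta_j/32$ for large $j$. Each late group thus raises $u$ by at least $1/32$, a contradiction. Hence $\liminf_ku^k=0<\limsup_ku^k$. ∎

*Remark* 8.4.

(i) Suppose $\nu_k=k^{-s}$ with $s\le\frac12$, $\alpha_k=o(\nu_k)$, and $\sum_k\alpha_k=\infty$, and suppose $\alpha_k/\nu_k^2$ has a limit in $[0,\infty]$. By Theorems 5.2 and 8.3(i), all exact $G$-bounded runs on all solvable problems of a fixed dimension $n\ge3$ converge if and only if this limit is positive. By Theorem 8.3(ii), Theorem 5.2 does not extend to Hilbert space.

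(ii) Theorem 4.4 is sharp in the same sense. Consider constant stepsizes $\nu(N)\to0$. Assume either that $N\nu(N)^2\to\infty$ and $\mathcal H=\mathbb R^2$, or that $\nu(N)=N^{-1/2}$ and $\mathcal H=\ell^2$. Choose even integers $N_j$ such that the numbers $\mu_j:=\nu(N_j)$ are admissible in (8.2) and $\theta_jN_j\mu_j^2\ge1$. Start from $x^1=0$. For $N=N_j$, perform $j$-pushes while $u\le\frac12$ and then idle; the output has $u\ge1/16$. For all other $N$, idle throughout; the output is $0$. So the outputs do not converge.
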